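\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{definition}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\newenvironment{proof}{\noindent{\em Proof\/}:\enspace}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\surp}{{\tt surp}}
\newcommand{\dist}{{\tt dist}}
\DeclareMathOperator{\conv}{conv}

\title{{\bf Surprise in Elections When Voters Talk}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Kothari and Nath model an election surprise as a voter's failure to infer the winner from her neighbors in a homophilous random network. Their voters rely on fixed, possibly wrong, estimates of the connection probabilities. We ask how much surprise remains when the voters are Bayesian, share a prior on the population and the connection probabilities, and repeatedly tell their neighbors their rounded forecasts of the winner.

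We determine the answer, in the worst case over priors, for every anonymous and homogeneous voting rule with nowhere dense ties. The network is dense, the winning margin is positive, and the electorate grows before the length and precision of the conversation do. The remaining surprise is exactly $1-1/\kappa$, where $\kappa$ is the largest number of candidates whose winning regions have convex hulls with a common point. Among neutral rules, it is zero precisely for positional scoring rules. With $m\geqslant3$ candidates it is $1-1/m$ for plurality with runoff and for instant runoff, which is no better than a blind guess. It is at least $1-1/(m-1)$ for every neutral Condorcet-consistent rule. For these runoff and Condorcet rules, an arbitrarily small uncertainty about the connection probabilities suffices. The main tool is an exact construction that makes any finitely supported, interior beliefs about the population with the same mean indistinguishable to each voter, even though she sees a constant fraction of all ballots.
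\end{abstract}

\section{Introduction}

After an unexpected election result, a common explanation is that people lived in bubbles and mistook their friends for the country. \citet{DKN} made this explanation precise. In their model, voters with similar preferences are more likely to be connected. Each voter corrects for this with her own estimate of the connection probabilities, and a large enough error leaves her surprised. They compare three scoring rules for three candidates, and call for a finer model of perception and a better understanding of how to mitigate surprise.

Two remedies suggest themselves. A voter who is unsure about her bubble can reason about that uncertainty. She can also talk: asking others who they expect to win gives her indirect access to their bubbles. We therefore ask:
\begin{quote}
{\em Under which voting rules can rational voters, comparing their forecasts, be sure to avoid a surprise?}
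\end{quote}
The population as a whole has enough information. Every edge has two ends, so if the members of one group have twice as many friends in a second group as the other way round, the second group is twice as large. A single voter sees only one side of this equation, and that can hide a great deal.

\begin{example}[A tie that looks like a lead]\label{ex}
Two classes have shares $\epsilon_1,\epsilon_2$. They are connected with probability $p_{12}=p^0/(4\epsilon_1\epsilon_2\zeta)$, where $p^0$ is a known small constant and $\zeta$ is unknown. By counting her friends in the other class, a voter of class $j$ learns $2\epsilon_j\zeta$. Fix $0<\beta<1$ and compare two scenarios.
\begin{itemize}
\item The classes are tied, and $\zeta$ is uniform on $[(1-\beta)^2,(1+\beta)^2]$.
\item A fair coin gives one class the share $(1+\beta)/2$, and $\zeta$ is uniform on $[1-\beta,1+\beta]$.
\end{itemize}
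In the second scenario she belongs to the larger class with probability $(1+\beta)/2$, and then $2\epsilon_j\zeta$ is uniform on $[1-\beta^2,(1+\beta)^2]$. Otherwise it is uniform on $[(1-\beta)^2,1-\beta^2]$. These two pieces fit together into exactly the distribution of the first scenario.
\end{example}

The example confuses a population with a lottery over two populations that average to it. Under a scoring rule, a candidate who wins in both of those populations also wins in their average. Under other rules she need not, and then the confusion can conceal the winner. We show that this is the only obstruction, and that it can always be realized.

\subsection{Our Approach and Results}

We keep the generative model of \citet{DKN}. There are $m$ candidates and $n$ voters, whose rankings are drawn independently from a distribution $\epsilon$. The network is a stochastic block model with a symmetric matrix $P$, and each voter sees her neighbors' rankings. In our model $(\epsilon,P)$ is drawn from a common prior under which the winning margin and the entries of $P$ are bounded away from zero. For $T$ rounds, voters send their neighbors their posterior on the winner, rounded to precision $\delta$. We let $n\to\infty$, and then $T\to\infty$ and $\delta\to0$.

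Let $r$ be any rule that depends only on the shares of the rankings and has nowhere dense ties. Its {\em overlap number} $\kappa(r)$ is the largest number of candidates whose winning regions have convex hulls with a common point. Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that the worst-case surprise after talking is
\[
\surp^r=1-\frac1{\kappa(r)}.
\]
Theorem~\ref{thm:rules} evaluates this formula. For $m\geqslant3$ it gives the following.
\begin{center}
\begin{tabular}{l|c}
Voting rule & $\surp^r$\\\hline
Positional scoring rules (plurality, Borda, veto, \dots) & $0$\\
Every other neutral rule & at least $1/2$\\
Every Condorcet-consistent rule & at least $1/2$\\
Every neutral Condorcet-consistent rule & $1-\frac1{m-1}$ or $1-\frac1m$\\
Plurality with runoff, instant runoff & $1-\frac1m$
\end{tabular}
\end{center}
For the last three rows, the lower bounds $1/2$, $1-\frac1{m-1}$ and $1-\frac1m$ hold even if every entry of $P$ is known up to an arbitrarily small error. For example, under instant runoff every voter may see about $99\%$ of the ballots and talk for any fixed number of rounds, and still do no better than guessing.

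The main step is Theorem~\ref{thm:hide}, which extends Example~\ref{ex} to any number of classes and scenarios. It shows that uncertainty about a {\em symmetric} matrix $P$ can hide from each voter everything about the distribution of $\epsilon$ except its mean. The identity is exact for every $n$.

\section{Related Work}

The distortion of local views by a network has been studied as the majority illusion \citep{Lerman,Venema} and as a bias in collective perception \citep{Palermo}. \citet{Frick} study agents who neglect the assortativity of their contacts. Our voters neglect nothing: their prior is correct and they update it exactly. Counting edges from both ends is the basis of respondent-driven sampling \citep{Salganik}.

That exchanging posteriors leads to agreement goes back to \citet{Aumann} and \citet{GP}. \citet{Parikh} treat networks, and \citet{Aaronson} gives a quantitative version by a martingale argument, which we adapt in Lemma~\ref{lem:agree}.

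The closest work concerns when agreement reveals the truth. \citet{FFPS} show that a market in which each trader holds one bit computes a Boolean function for all priors exactly when it is a weighted threshold function. \citet{Ostrovsky} proves information aggregation for separable securities under general partitions. Theorem~\ref{thm:upper} is a quantitative, many-candidate version of their separation argument. Their negative results are free to choose the joint distribution of the signals. Here that freedom is absent: the signals must be the neighborhoods of an undirected block model on conditionally independent ballots, and each contains linearly many ballots. Overcoming this restriction is our main contribution.

Finally, \citet{Smith} and \citet{Young} characterize scoring rules by consistency under merging electorates; see also \citet{Myerson}. Theorem~\ref{thm:rules}(i) is a version of their characterization, for which we include a short proof. Part (ii) is a local form of the conflict between consistency and the Condorcet principle \citep{YL}.

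\section{Model}

Let $M$ be a set of $m\geqslant2$ candidates, and let $C$ be the set of the $m!$ rankings, called {\em classes}. Let $\Delta$ be the simplex of distributions on $C$, and let $\mathbf u$ be the uniform distribution. We identify a class with a vertex of $\Delta$. Open sets and interiors are taken in the affine hull of $\Delta$.

\smallskip\noindent{\bf Voting rules:}
A rule is a map $r:\Delta\to M$, so it is anonymous and homogeneous. The {\em winning region} $U_a$ is the interior of $r^{-1}(a)$. We assume throughout that $\bigcup_aU_a$ is dense in $\Delta$, which is what we mean by nowhere dense ties. The rule is {\em neutral} if relabeling the candidates relabels the regions $U_a$; ties may be broken arbitrarily. It is {\em Condorcet-consistent} if it elects any candidate who beats every other by a strict majority. A point $x$ has {\em margin} $\gamma$ if $r$ is constant on $\{y\in\Delta:\|y-x\|_1<\gamma\}$.

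\begin{definition}[Overlap number]
The number $\kappa(r)$ is the largest size of a set $A\subseteq M$ with $\bigcap_{a\in A}\conv U_a\neq\emptyset$. For $s>0$, the number $\kappa_s(r)$ is defined in the same way from the local regions
\[
U_a^s=\{x\in U_a:\ |\log(x_j/\mathbf u_j)|<s\text{ for all }j\in C\}.
\]
\end{definition}

\noindent{\bf Population and network:}
A pair $(\epsilon,P)$ is drawn from a prior $\Lambda$ that is known to all voters and does not depend on $n$. Here $\epsilon\in\Delta$, and $P=[p_{jk}]$ is a symmetric matrix of probabilities. Each voter $v$ independently receives a class $\sigma(v)$ from $\epsilon$. Each pair $u,v$ is independently connected with probability $p_{\sigma(u)\sigma(v)}$. The true winner is $W=r(\vec N/n)$, where $\vec N$ is the vector of class sizes.

We call $P$ {\em regular} if $p_{jk}>p_{j'k'}$ whenever $\dist(j,k)<\dist(j',k')$, where $\dist$ is the Kendall-Tau distance. The prior is {\em admissible} if there are $\gamma,p\in(0,1]$ such that, almost surely, $\epsilon$ has margin $\gamma$ and $P$ is regular with all entries at least $p$.

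\smallskip\noindent{\bf Voters' winner perception model:}
The {\em view} of a voter consists of her own class and the identities and classes of her neighbors. Her forecast $F_v^t$ is the conditional distribution of $W$ given her view and the messages she has received in rounds $1,\dots,t$. In round $t+1$ she sends her neighbors $F_v^t$, with each coordinate rounded to the nearest multiple of $\delta$. We take $1/\delta$ to be a multiple of $m!$, so that rounding fixes the uniform distribution on any set of candidates.

\begin{definition}[Surprise after talking]
After $T$ rounds, voter $v$ names a candidate that maximizes $F_v^T$. Her surprise is the probability that she is wrong,
\[
\surp_v^r=\E\big[1-\max_aF^T_{v,a}\big].
\]
The worst-case surprise of the rule is
\[
\surp^r=\sup_{\Lambda\text{ admissible}}\ \limsup_{T\to\infty,\ \delta\to0}\ \limsup_{n\to\infty}\ \surp_v^r .
\]
\end{definition}
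By symmetry, $\surp_v^r$ is the same for all $v$. It is non-increasing in $T$ because voters forget nothing.

\section{Theoretical Results}

We first bound surprise from above, then construct priors that attain the bound, and finally compare voting rules. The letters $c,K$ denote positive constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $o(1)$ refers to $n\to\infty$. Put
\[
\xi=(\delta+T^{-1/2})/p .
\]

\begin{lemma}[Approximate agreement]\label{lem:agree}
For an admissible prior there is a $t<T$, possibly depending on $n$, such that $\bar F=\frac1n\sum_uF_u^t$ satisfies $\E|F_v^t-\bar F|\leqslant K\xi+o(1)$. Here $K$ depends only on $m$.
\end{lemma}

\begin{proof}
The forecasts of $v$ form a martingale in the unit ball. Hence $\E|F_v^{t+1}-F_v^t|^2\leqslant1/T$ for some $t<T$, and by symmetry the same $t$ works for all voters.

Let $\I_{uv}$ indicate the edge $uv$, let $\tilde F_v$ be the rounding of $F_v^t$, and put $D=\I_{uv}(\tilde F_u-\tilde F_v)$. After round $t+1$ both $u$ and $v$ know $D$. Both of their forecasts are conditional expectations of the same vector, so $\E\langle D,F_u^{t+1}-F_v^{t+1}\rangle=0$. Therefore
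\[
\E|D|^2=\E\big\langle D,(\tilde F_u-F_u^{t+1})-(\tilde F_v-F_v^{t+1})\big\rangle
\leqslant2(\E|D|^2)^{1/2}\big(\delta\sqrt m+T^{-1/2}\big).
\]
It follows that $\E[\I_{uv}|F_u^t-F_v^t|^2]\leqslant Kp^2\xi^2$.

With probability $1-o(1)$, any two voters have at least $p^2n/2$ common neighbors. On this event,
\[
|F_u^t-F_v^t|^2\leqslant\frac4{p^2n}\sum_w\big(\I_{uw}|F_u^t-F_w^t|^2+\I_{wv}|F_w^t-F_v^t|^2\big).
\]
So $\E|F_u^t-F_v^t|^2\leqslant K\xi^2+o(1)$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{theorem}[What talk achieves]\label{thm:upper}
Let $\kappa=\kappa(r)$. For every admissible prior with parameters $\gamma,p$,
\[
\limsup_{n\to\infty}\surp_v^r\leqslant1-\frac1\kappa+K\Big(\frac\xi\gamma\Big)^{1/(\kappa+1)},
\]
where $K$ depends only on $r$. If $\kappa=1$, the bound improves to $K\xi/\gamma$.
\end{theorem}

\begin{proof}
The claim is trivial if $\kappa=m$. Otherwise take $t$ from Lemma~\ref{lem:agree} and write $F_v=F_v^t$. We show that every set $A$ of $\kappa+1$ candidates satisfies
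\begin{equation}\label{eq:product}
\E\prod_{a\in A}F_{v,a}\leqslant K\xi/\gamma+o(1).
\end{equation}
If $U_a$ is empty for some $a\in A$, then $\E F_{v,a}=\Pr(W=a)=o(1)$ and we are done.

Otherwise the open convex set $\prod_{a\in A}\conv U_a$ misses the diagonal, so some hyperplane contains the diagonal and misses this set. After adjusting constant terms, we obtain affine functions $\ell_a$, not all zero, with
\[
\sum_{a\in A}\ell_a=0,\qquad \ell_a\geqslant0\text{ on }U_a .
\]
One of them, say $\ell_{a_0}$, is negative at some vertex of $\Delta$. Suppose that $x$ has margin $\gamma/2$ and $r(x)=a\in A$. Then $x$ is in the closure of $U_a$, so $\ell_a(x)\geqslant0$. If $a=a_0$, we can move $x$ a fraction $\gamma/8$ of the way to that vertex and stay in the closure, so $\ell_{a_0}(x)\geqslant c\gamma$.

Put $g_a(F)=\prod_{b\in A\setminus\{a\}}F_b$. Voter $v$ knows $F_v$ and $\sigma(v)$, and hence
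\[
\sum_{a\in A}\E\big[\I\{W=a\}\,g_a(F_v)\,\ell_a(\sigma(v))\big]
=\E\Big[\prod_{b\in A}F_{v,b}\sum_{a\in A}\ell_a(\sigma(v))\Big]=0 .
\]
Replace $F_v$ by $\bar F$ using Lemma~\ref{lem:agree}, and average over $v$. This gives
\[
\sum_{a\in A}\E\big[\I\{W=a\}\,g_a(\bar F)\,\ell_a(\vec N/n)\big]\leqslant K\xi+o(1).
\]
With probability $1-o(1)$ the point $\vec N/n$ has margin $\gamma/2$. Thus $\E[\I\{W=a_0\}g_{a_0}(\bar F)]\leqslant K\xi/\gamma+o(1)$. Replacing $\bar F$ by $F_v$ again and conditioning on the information of $v$ gives \eqref{eq:product}.

Let $\phi$ be the $(\kappa+1)$-th largest coordinate of $F_v$. Summing \eqref{eq:product} over $A$ gives $\E\phi^{\kappa+1}\leqslant K\xi/\gamma+o(1)$. Since $\max_aF_{v,a}\geqslant(1-m\phi)/\kappa$, the stated bound holds after $t$ rounds, and hence after $T$ rounds. If $\kappa=1$, use instead $1-\max_aF_{v,a}\leqslant\sum_{a\neq b}F_{v,a}F_{v,b}$.
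\end{proof}

\subsection{Hiding the Population}

The proof above used only the fact that a voter knows her own ballot. We now show that, in the worst case, her linearly many friends add nothing.

\begin{theorem}[Only the mean is visible]\label{thm:hide}
Let $\Pi_1,\dots,\Pi_h$ be finitely supported distributions on the interior of $\Delta$ with the same mean $x$. There is a number $\lambda>0$ such that, for every symmetric matrix $P^0$ with entries in $(0,e^{-\lambda}]$, there are priors $\Lambda_1,\dots,\Lambda_h$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Under $\Lambda_i$, the law of $\epsilon$ is $\Pi_i$.
\item Under each $\Lambda_i$, we have $|\log(p_{jk}/p^0_{jk})|\leqslant\lambda$ for all $j,k$.
\item For every $n$, the view of a voter has the same law under all the $\Lambda_i$.
\end{enumerate}
Suppose further that $h\leqslant m$, that each $\Pi_i$ has at most $m!$ atoms, and that every atom $y$ satisfies $|\log(y_j/x_j)|\leqslant s$ for all $j$, where $0<s\leqslant1/8$. Then one can take $\lambda=(20m\cdot m!+2)s$.
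\end{theorem}

\noindent{\em Brief sketch of the proof:}
We split one population into two at a time. The calculation in Example~\ref{ex} matches the entries of a view one by one. A voter sees a whole row of the matrix, however, and any two rows share an entry. We glue the rows together by giving each an independent hidden label. Multiplying the resulting random matrices then handles any number of splits.

\medskip
A {\em scenario} is the law of a pair $(\epsilon,\zeta)$, where $\epsilon$ is in the interior of $\Delta$ and $\zeta$ is a symmetric matrix with positive entries. Write $\zeta_j$ for row $j$. Two scenarios are {\em equivalent}, written $\equiv$, if for every class $j$ they give the same measure
\begin{equation}\label{eq:trace}
B\longmapsto\E\big[\epsilon_j\,\I\{\epsilon_j\zeta_j\in B\}\big].
\end{equation}
Equivalence is preserved by taking mixtures, which we write as weighted sums. It is also preserved if, on both sides, $\zeta$ is multiplied entrywise by an independent random symmetric positive matrix with a fixed law.

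\begin{lemma}[Splitting]\label{lem:split}
Let $x=w_1y^1+w_2y^2$ be a convex combination of interior points, with $0<w_1\leqslant w_2$. Let $s>0$ satisfy $|\log(y^i_j/x_j)|\leqslant s$ for all $i,j$. There are random symmetric matrices $\zeta^0,\zeta^1,\zeta^2$, whose entries have bounded logarithms, such that
\[
(x,\zeta^0)\equiv w_1(y^1,\zeta^1)+w_2(y^2,\zeta^2).
\]
If $s\leqslant1/4$, these logarithms are at most $10s$ in absolute value.
\end{lemma}

\begin{proof}
Put $\alpha^i_j=y^i_j/x_j$ and $q^i_j=w_i\alpha^i_j$, so that $q^1_j+q^2_j=1$. Choose $L>2s$ with
\begin{equation}\label{eq:L}
1-2s/L\geqslant\max_jq^1_j .
\end{equation}
If $s\leqslant1/4$, then $q^1_j\leqslant e^{1/4}/2<3/4$, and we take $L=8s$. Let $Y$ be a random variable with $\log Y$ uniform on $[-L,L]$. Write $\mathcal U(z,z')$ for a variable independent of $Y$ that is uniform between $z$ and $z'$, and constant if $z=z'$. Independently for all unordered pairs $\{j,k\}$, including $j=k$, let
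\[
\zeta^1_{jk}\sim Y\cdot\mathcal U(\alpha^2_j,\alpha^2_k),\qquad
\zeta^2_{jk}\sim Y\cdot\mathcal U(\alpha^1_j,\alpha^1_k).
\]
Let $\nu^i_{jk}$ be the law of $\alpha^i_j\zeta^i_{jk}$. By \eqref{eq:trace}, it suffices to construct a symmetric $\zeta^0$ whose row $j$ has the law
\begin{equation}\label{eq:row}
q^1_j\bigotimes_k\nu^1_{jk}+q^2_j\bigotimes_k\nu^2_{jk}\qquad\text{for every }j .
\end{equation}

\smallskip\noindent{\bf Step 1: the two ends of an entry agree.}
Fix $j\neq k$ with $\alpha^1_j\neq\alpha^1_k$. We have
\[
w_1(\alpha^1_k-\alpha^1_j)=-w_2(\alpha^2_k-\alpha^2_j).
\]
Before multiplication by $Y$, the laws $\nu^1_{jk}$ and $\nu^2_{jk}$ are uniform on the intervals that run from $\alpha^1_j\alpha^2_j$ to $\alpha^1_j\alpha^2_k$ and to $\alpha^2_j\alpha^1_k$, respectively. By the displayed identity, these intervals lie on opposite sides of their common endpoint. Weighted by $q^1_j$ and $q^2_j$, they carry the densities $w_1/|\alpha^2_k-\alpha^2_j|$ and $w_2/|\alpha^1_k-\alpha^1_j|$, which are equal. So $q^1_j\nu^1_{jk}+q^2_j\nu^2_{jk}$ is the law of
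\[
Z=YZ_0,\qquad Z_0=\mathcal U(\alpha^1_j\alpha^2_k,\ \alpha^2_j\alpha^1_k).
\]
This law is symmetric in $j$ and $k$.

\smallskip\noindent{\bf Step 2: the two labels can be made independent.}
We construct a triple $(I,J,Z)$ with {\em independent} labels $I,J\in\{1,2\}$ such that
\begin{equation}\label{eq:triple}
\Pr(I=i,\,Z\in\cdot)=q^i_j\nu^i_{jk},\qquad
\Pr(J=i,\,Z\in\cdot)=q^i_k\nu^i_{kj}\qquad(i=1,2).
\end{equation}
If $\alpha^1_j=\alpha^1_k$, all four laws $\nu$ in \eqref{eq:triple} coincide, and we take $I,J,Z$ independent.

Otherwise, Step 1 gives labels satisfying \eqref{eq:triple} as functions of $Z_0$. The event $I=1$ says that $Z_0$ lies in a subinterval at one end of its range, and $J=1$ says that it lies in a subinterval at the {\em other} end. Put
\[
f(z)=\Pr(I=1\mid Z=z),\quad g(z)=\Pr(J=1\mid Z=z),\quad q=q^1_j,\quad q'=q^1_k .
\]
Conditioning on $Z=z$ conditions $\log Z_0$ to lie in the window $[\log z-L,\log z+L]$. The conditional law is stochastically increasing in $z$, so $f$ and $g$ are monotone in opposite directions. Chebyshev's association inequality gives
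\[
\E[f(Z)g(Z)]\leqslant qq'.
\]
On the other hand, $|\log Z_0|\leqslant2s$. If $|\log z|\leqslant L-2s$, the window covers the whole range of $\log Z_0$, so $f(z)=q$ and $g(z)=q'$. This event has probability $1-2s/L$. By \eqref{eq:L},
\[
\E\min\{f(Z),g(Z)\}\geqslant(1-2s/L)\min\{q,q'\}\geqslant qq'.
\]
Now redraw the labels given $Z$, keeping their conditional marginals $f(Z)$ and $g(Z)$. We may give the event $I=J=1$ conditional probability $f(Z)g(Z)$, or $\min\{f(Z),g(Z)\}$. A suitable mixture of these two couplings has $\Pr(I=J=1)=qq'$. It satisfies \eqref{eq:triple}, and its labels are independent.

\smallskip\noindent{\bf Step 3: gluing the rows.}
Give each class $j$ an independent label $I_j$ with $\Pr(I_j=i)=q^i_j$. Given all labels, draw the entries of $\zeta^0$ independently over unordered pairs. For $j\neq k$, use the conditional law of $Z$ given $(I,J)=(I_j,I_k)$ in the triple for that pair. On the diagonal, use $\nu^1_{jj}=\nu^2_{jj}$.

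Condition only on $I_j=i$. The entries of row $j$ are then independent, because they depend on different labels $I_k$ and on separate randomness. Since $I$ and $J$ are independent, averaging over $I_k$ gives entry $k$ the law of $Z$ given $I=i$, which is $\nu^i_{jk}$. This proves \eqref{eq:row}. All logarithms are at most $L+2s$ in absolute value.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:hide}\/}:\enspace
We first claim that, for any finitely supported $\Pi$ on the interior with mean $x$, there are random matrices with
\begin{equation}\label{eq:many}
(x,\zeta)\equiv\sum_y\Pi(y)\,(y,\zeta^y).
\end{equation}
We use induction on the number of atoms; one atom is trivial. Write $\Pi=w\delta_y+(1-w)\Pi'$, where $\delta_y$ is the point mass at an atom $y$, and let $x'$ be the mean of $\Pi'$. Lemma~\ref{lem:split} and the induction hypothesis give
\[
(x,\theta^0)\equiv w(y,\theta^1)+(1-w)(x',\theta^2),\qquad
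(x',\zeta')\equiv\sum_z\Pi'(z)(z,\zeta^z).
\]
Multiply the first relation entrywise by an independent copy of $\zeta'$, and the second by an independent copy of $\theta^2$. Substituting the second into the first proves \eqref{eq:many}.

Apply \eqref{eq:many} to each $\Pi_i$, and call the matrix on the left $\zeta^{(i)}$. Multiply the $i$-th relation by independent copies of all $\zeta^{(i')}$ with $i'\neq i$. The left sides now have the same law. So the right sides are $h$ equivalent scenarios, and in the $i$-th of them $\epsilon$ has law $\Pi_i$. Define $\Lambda_i$ from that scenario by
\[
p_{jk}=p^0_{jk}\,\frac{x_jx_k}{\epsilon_j\epsilon_k\zeta_{jk}} .
\]
This matrix is symmetric, and (a) and (b) hold for some finite $\lambda$ that does not depend on $P^0$. Under the additional hypotheses there are at most $m\cdot m!$ splits. The points in each split have coordinate ratios within $e^{\pm2s}$, so each split contributes at most $20s$ to $|\log\zeta_{jk}|$. This gives the stated $\lambda$.

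Given $(\epsilon,P)$, consider a view in which the voter has class $j$ and a specified set of neighbors with specified classes, $d_k$ of them in class $k$. Its probability is
\[
\epsilon_j\prod_k(p_{jk}\epsilon_k)^{d_k}\Big(1-\sum_kp_{jk}\epsilon_k\Big)^{n-1-\sum_kd_k}.
\]
Since $p_{jk}\epsilon_k=p^0_{jk}x_jx_k/(\epsilon_j\zeta_{jk})$, this is $\epsilon_j$ times a fixed function of $\epsilon_j\zeta_j$. Its expectation is therefore determined by \eqref{eq:trace}, which proves (c).\hfill$\blacksquare$

\begin{theorem}[What talk cannot achieve]\label{thm:lower}
For every rule $r$, the following holds with $h=\kappa(r)$. There is an admissible prior under which $r(\epsilon)$ is uniform on $h$ candidates and, for every $n$, is independent of the view of each voter. For every fixed $\delta$ and $T$, under this prior:
\begin{itemize}
\item with probability $1-o(1)$, every message sent is that uniform distribution;
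\item the surprise of each voter tends to $1-1/h$, even conditionally on her class.
\end{itemize}
Moreover, let $P^0$ be any regular matrix with entries in $(0,1)$, and let $\eta>0$. There is an $s>0$ such that the same conclusions hold with $h=\kappa_s(r)$, for a prior under which $|p_{jk}-p^0_{jk}|\leqslant\eta$ for all $j,k$.
\end{theorem}

\begin{proof}
Take a point $x$ in the convex hulls of $h$ regions $U_{a_1},\dots,U_{a_h}$. By Carath\'eodory's theorem, $x$ is the mean of a distribution $\Pi_i$ on at most $m!$ points of $U_{a_i}$. Apply Theorem~\ref{thm:hide} with $p^0_{jk}=e^{-3\lambda(1+\dist(j,k))}$, and let $\Lambda$ be the average of the $\Lambda_i$. By (b), $P$ is regular and its entries are bounded away from zero. The finitely many values of $\epsilon$ have a common positive margin. So $\Lambda$ is admissible, and by (c) each view is independent of $V:=r(\epsilon)$.

For the last assertion, use the regions $U^s_{a_i}$ and the given $P^0$. All atoms have coordinates within $e^{\pm2s}$ of those of $x$, so $\lambda\to0$ as $s\to0$. For small $s$, the matrix $P$ is therefore regular and within $\eta$ of $P^0$.

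It remains to analyze the conversation. Let $\pi$ be the law of $V$. Let $B_t$ be the event that $W\neq V$ or that some message in rounds $1,\dots,t$ differs from $\pi$. Hoeffding's inequality gives $\Pr(B_0)\leqslant Ke^{-cn}$.

Put $\beta_v=\Pr(B_t\mid\text{view of }v)$. Outside $B_t$, voter $v$ knows her view and the fact that her neighbors have sent only $\pi$. Given her view, this fact has probability at least $1-\beta_v$, and $V$ has law $\pi$. Hence each coordinate of $F_v^t$ is within $2\beta_v/(1-\beta_v)$ of $\pi$. If $\beta_v<\delta/8$, her next message is $\pi$. Markov's inequality and a union bound over voters give
\[
\Pr(B_{t+1})\leqslant(1+8n/\delta)\Pr(B_t).
\]
Thus $\Pr(B_T)=o(1)$. Outside $B_T$, her final guess is a function of her view alone, and $W=V$. Any such function equals $V$ with probability at most $1/h$, also conditionally on her class. Naming $a_1$ succeeds with probability $1/h-o(1)$, so her optimal guess succeeds with probability $1/h+o(1)$.
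\end{proof}

\paragraph{Corollaries.}
\begin{enumerate}
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\surp^r=1-1/\kappa(r)$ for every rule.
\item The proof of Theorem~\ref{thm:lower} also works for $T=o(n/\log n)$, and if all messages are broadcast to everyone. If the voters forecast $r(\epsilon)$ instead of $W$, then $B_0$ is empty. In that case even unrounded forecasts never change, however long they talk.
\end{enumerate}

\subsection{Comparing Voting Rules}

A {\em positional scoring rule} gives a candidate points according to her position on each ballot and elects a top scorer. We allow any non-constant score vector. Let $\mu_{ab}(x)$ be the share preferring $a$ to $b$ minus the share preferring $b$ to $a$. Candidate $a$ has an above-average Borda score exactly when $\sum_b\mu_{ab}(x)>0$.

\begin{theorem}\label{thm:rules}
Part (i) holds for $m\geqslant2$. In the other parts, $m\geqslant3$ and $s>0$ is arbitrary.
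\begin{enumerate}[label=(\roman*)]
\item A neutral rule has $\kappa(r)=1$ if and only if it agrees with a positional scoring rule on $\bigcup_aU_a$.
\item Every Condorcet-consistent rule has $\kappa_s(r)\geqslant2$.
\item Every neutral Condorcet-consistent rule has $\kappa_s(r)\geqslant m-1$. It has $\kappa(r)=m-1$ if each $a$ has an above-average Borda score throughout $U_a$, and $\kappa(r)=m$ otherwise.
\item Plurality with runoff and instant runoff have $\kappa_s(r)=\kappa(r)=m$.
\end{enumerate}
\end{theorem}

\noindent{\bf Discussion:}
The rules of Kemeny and Black always elect a candidate whose Borda score is at least average, so their worst-case surprise is $1-1/(m-1)$. Maximin can elect a Condorcet loser when $m\geqslant4$, so its worst-case surprise is then $1-1/m$. Parts (ii)--(iv) hold for every $s$, so Theorem~\ref{thm:lower} applies to them with arbitrarily small uncertainty about $P$.

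\medskip
\begin{proof}
We use two known facts. First, $x\mapsto(\mu_{ab}(x))$ maps every neighborhood of $\mathbf u$ onto a neighborhood of $0$ among antisymmetric matrices \citep{McGarvey}. Second, let $t_{b,S}(x)$ be the share ranking $b$ first within $S\subseteq M$, minus $1/|S|$. Then $x\mapsto(t_{b,S}(x))$ maps every neighborhood of $\mathbf u$ onto a neighborhood of $0$ in the space defined by the equations $\sum_{b\in S}t_{b,S}=0$. This follows from the theorem of \citet{Falmagne}, that choice probabilities come from a distribution on rankings exactly when their Block--Marschak polynomials are non-negative, since these polynomials are positive at $\mathbf u$.

Let $\Gamma$ be the antisymmetric matrix of a directed cycle through all candidates. For $m\geqslant3$, each row has one entry $1$, one entry $-1$, and zeros elsewhere.

\smallskip\noindent{\bf Part (i).}
Under a scoring rule, $U_a$ lies in the convex set where $a$ is the unique top scorer. These sets are disjoint, so $\kappa(r)=1$.

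Conversely, let $\kappa(r)=1$. Take a linear function that is positive on one winning region and negative on another. Sum its relabelings, with a minus sign when the two candidates are exchanged. This gives linear functions $\ell_{ab}=-\ell_{ba}$ with $\ell_{ab}>0$ on $U_a$, such that the map $x\mapsto(\ell_{ab}(x))$ commutes with relabeling. In particular, it vanishes at $\mathbf u$.

For $m\geqslant3$, the antisymmetric matrices are the direct sum of two non-isomorphic irreducible representations of the symmetric group. One consists of the matrices $(z_a-z_b)$, and the other of the matrices with zero row sums. If the image of our map were not contained in the first, it would contain the second, and hence $\Gamma$. Near some interior point, every candidate $a$ would then have $\ell_{ab}<0$ for some $b$. This neighborhood would meet no winning region, contradicting density.

So $\ell_{ab}=z_a-z_b$ with $z_a=\frac1m\sum_b\ell_{ab}$; for $m=2$ this is automatic. By equivariance, the value of $z_a$ on a ranking depends only on the position of $a$. These values form the required score vector.

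\smallskip\noindent{\bf Part (ii).}
Near $\mathbf u$, the region $U_a^s$ contains the cone where $\mu_{ab}>0$ for all $b\neq a$. By Farkas' lemma, any affine function that vanishes at $\mathbf u$ and is non-negative on $U_a^s$ has the form
\begin{equation}\label{eq:farkas}
\ell=\sum_{b\neq a}c_b\,\mu_{ab},\qquad c_b\geqslant0 .
\end{equation}
By density, some $U^s_a$ contains a point with non-zero pairwise margins and no Condorcet winner. Some $b$ beats $a$ at this point. Suppose that a non-zero affine $\ell$ is non-negative on $U_a^s$ and non-positive on $U_b^s$. It vanishes at $\mathbf u$, which lies in both closures. Applying \eqref{eq:farkas} to $a$ and to $b$ shows that $\ell$ is a positive multiple of $\mu_{ab}$. It is then negative at our point, a contradiction. Hence the two convex hulls meet.

\smallskip\noindent{\bf Part (iii).}
We claim that, under neutrality, the coefficients in \eqref{eq:farkas} are all equal. By neutrality, every rearrangement of the coefficients gives a valid inequality for every candidate. Take a point near $\mathbf u$ whose margin matrix is a small positive multiple of $\Gamma$. If the coefficients are not all equal, each candidate strictly violates one of her inequalities there: put the smallest coefficient on her win and the largest on her defeat. This contradicts density, and proves the claim.

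Fix a candidate $a^*$. Choose a direction $z$ in which everyone beats $a^*$ by margin $1$ and all other margins are $0$. We show that $\mathbf u+\tau z\in\conv U_a^s$ for every $a\neq a^*$ and all small $\tau>0$. Otherwise, for some $a$ and a sequence $\tau\to0$, there are affine functions $\ell_\tau$ of norm one with
\[
\ell_\tau(\mathbf u)=0,\qquad \ell_\tau\geqslant\ell_\tau(\mathbf u+\tau z)\text{ on }U_a^s .
\]
Since $\mathbf u$ is in the closure of $U_a^s$, the slope of $\ell_\tau$ along $z$ is non-positive. A limit of the $\ell_\tau$ is non-zero and non-negative on $U_a^s$, so by the claim it is a positive multiple of $\sum_b\mu_{ab}$. That function has positive slope along $z$, a contradiction. Thus $\kappa_s(r)\geqslant m-1$.

If $\sum_b\mu_{ab}>0$ on each $U_a$, the $m$ hulls have no common point, because these $m$ functions sum to zero. Otherwise, the claim shows that no hyperplane through $\mathbf u$ supports $U_a$. Then $\mathbf u\in\conv U_a$ for all $a$, and $\kappa(r)=m$.

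\smallskip\noindent{\bf Part (iv).}
Suppose that $\mathbf u\notin\conv U_a^s$. Then some affine $\ell$ vanishes at $\mathbf u$ and is positive on $U_a^s$. After averaging over the relabelings that fix $a$, its value on a ranking depends only on the position $i$ of $a$. The functions $i\mapsto\binom{m-i}{k-1}$, for $1\leqslant k\leqslant m$, form a basis of the functions of position. Hence
\[
\ell=\sum_{k=2}^mc_k\sum_{S\ni a,\ |S|=k}t_{a,S},
\]
where the $c_k$ are not all zero.

Choose the values $t_{b,S}$ on the sets that occur in one count so that $a$ comes second in the first round and wins without ties. Since $m\geqslant3$, we can give $t_{a,M}$ either sign. The count uses at most one set of each size, and the values on the other sets are free. If $c_k\neq0$ for some $k<m$, an unused set of size $k$ contains $a$, and we use it to make $\ell$ negative. Otherwise we make $\ell$ negative by choosing the sign of $t_{a,M}$. Scaling all the values down gives a point of $U_a^s$ with $\ell<0$, a contradiction. So $\mathbf u$ lies in all $m$ hulls.
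\end{proof}

\section{Discussion}

\citet{DKN} ask whether surprise should be attributed to the network or to biased perception. With rational voters who talk, a third factor becomes decisive. A scoring rule removes surprise under every admissible prior, for all classes of voters at once. Under the runoff and Condorcet rules above, a small doubt about the network can leave every class surprised. Some doubt is needed, since a voter who knows $P$ can estimate $\epsilon$ consistently from her own view.

The negative results are worst-case statements. The priors we construct may correlate $\epsilon$ with $P$, and they leave the entries of $P$ uncertain individually. It remains open what happens when $\epsilon$ and $P$ are independent under the prior, or when $P$ is known to depend only on the Kendall-Tau distance.

The results also depend on what the voters talk about, and this suggests a remedy for any rule. Suppose that they exchange rounded posterior means $G_v$ of $\epsilon$ instead. Lemma~\ref{lem:agree} holds for these with the same proof. The error $\epsilon-G_v$ is orthogonal in expectation to both $\sigma(v)$ and $G_v$. Replacing $G_v$ by its average $\bar G$ and averaging over $v$ gives $\E|\epsilon-\bar G|^2\leqslant K\xi+o(1)$, so surprise vanishes in the limit under every admissible prior. Thus forecasts of all the class shares suffice for every rule. Among neutral rules, forecasts of the winner are guaranteed to suffice only for scoring rules.

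\end{document}
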